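# Bounding Probabilistic Contrastive Counterfactuals with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra, Pradhan and Salimi explain the decisions of a black-box algorithm with three counterfactual scores: necessity, sufficiency, and necessity and sufficiency. Their main theoretical result bounds these scores by observational and interventional probabilities. We derive all of these bounds, lower and upper, from one fact: two disjoint parts of an event together have at most the probability of that event. The proof uses no linear program and no expansion over attribute values, and the bounds come out in their final form by substitution. It applies to any set of attributes in any context. We also correct a hypothesis in the printed statement and give short proofs of the three propositions that accompany it.

## 1 Introduction

A person affected by an automated decision may ask whether it would have changed had one of their attributes been different. The LEWIS system of Galhotra, Pradhan and Salimi [1] answers with scores based on Pearl's *probabilities of causation* [2]. Data do not generally determine these scores, because each compares two scenarios for the same individual. The main result of [1], its Proposition 4.1, confines each score to an interval computed from observational and interventional probabilities.

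This paper gives a simpler proof of that result. The following example contains the whole idea.

**Example 1.1.** Among 100 loan applicants, 40 have high savings and are approved. We ask how many of these 40 would be denied if their savings were low. Of the applicants whose savings are already low, 38 are denied and 10 are approved. Suppose that making everyone's savings low would produce 68 denials and 32 approvals.

The intervention changes nothing for those whose savings are already low. They account for 38 of the 68 denials, so at most 30 of our 40 applicants would be denied. They also account for 10 of the 32 approvals, so at most 22 of the 40 would be approved. The answer therefore lies between 18 and 30. The same count gave both limits, and the number of savings levels played no role.

**Contributions.**

1. We prove **all the bounds of [1, Proposition 4.1] at once** (Section 4.1). Each lower bound is an upper bound for the opposite decision, and the three scores are three substitutions into one inequality.
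2. We settle **which contexts are allowed**. In counterfactual notation the bounds need no graphical hypothesis. In do-notation they hold under the hypothesis used in the proof in [1], but can fail under the one printed in its statement (Example 4.3).
3. We derive the **remaining propositions of [1]**, including identification under monotonicity, by expressing the three scores through a single event (Section 4.2).

The bounds and the elementary ingredients are known. What is offered here is a more economical proof, and Section 5 compares it with earlier ones.

## 2 Preliminaries

Uppercase letters are variables, lowercase letters are their values, and boldface indicates tuples. As in [1], domains are finite. A value also stands for the event that its variable takes that value. Commas denote intersection of events, and $\bar D$ is the complement of $D$.

**Probabilistic causal models.** A probabilistic causal model (PCM) has random exogenous variables $\mathbf U$ and endogenous variables $\mathbf V$. One equation for each member of $\mathbf V$ gives it as a function of its parents. The parent relation forms an acyclic *causal diagram* $G$, so the equations have exactly one solution for each value of $\mathbf U$.

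**Interventions and potential outcomes.** The intervention $\mathbf X\leftarrow\mathbf z$ substitutes the constants $\mathbf z$ for the equations of $\mathbf X$. We write $Y_{\mathbf z}$ for the resulting value of $Y$, and $y_{\mathbf z}$ for the event $Y_{\mathbf z}=y$. Two standard facts follow directly.

- *Consistency:* $Y_{\mathbf z}=Y$ on the event $\mathbf X=\mathbf z$. On that event, the original solution also solves the new equations.
- *Invariance:* $Y_{\mathbf z}=Y$ if $Y$ is neither a member nor a descendant of $\mathbf X$. Such variables depend only on each other and on $\mathbf U$, and their equations are unchanged.

**The do-operator.** The expression $\Pr(y\mid \mathrm{do}(\mathbf z),\mathbf k)$ means $\Pr(y_{\mathbf z}\mid \mathbf K_{\mathbf z}=\mathbf k)$. If $\mathbf K$ contains no member or descendant of $\mathbf X$, invariance gives

$$\Pr(y\mid \mathrm{do}(\mathbf z),\mathbf k)=\Pr(y_{\mathbf z}\mid\mathbf k). \tag{1}$$

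## 3 Explanation Scores

An algorithm $f$ reads attributes $\mathbf I\subseteq\mathbf V$ and returns a decision $O=f(\mathbf I)$, which is either positive ($o$) or negative ($o'$). We regard $O$ as a variable of the model. Fix attributes $\mathbf X\subseteq\mathbf V-\{O\}$ and two distinct values $\mathbf x,\mathbf x'\in Dom(\mathbf X)$. Fix also a *context* $\mathbf K=\mathbf k$ of positive probability, with $\mathbf K$ disjoint from $\mathbf X\cup\{O\}$. Throughout,

$$P(\cdot)=\Pr(\cdot\mid\mathbf k).$$

**Definition 3.1 (Explanation scores [1]).** The necessity score, the sufficiency score, and the necessity and sufficiency score are

$$\mathrm{Nec}=P(o'_{\mathbf x'}\mid o,\mathbf x),\qquad
\mathrm{Suf}=P(o_{\mathbf x}\mid o',\mathbf x'),\qquad
\mathrm{NeSuf}=P(o_{\mathbf x},o'_{\mathbf x'}).$$

A statement about a score presupposes that its conditioning event has positive probability.

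## 4 Properties of the Scores

We first prove the bounds (Section 4.1), and then turn to exact formulas and relations among the scores (Section 4.2).

### 4.1 Bounding Explanation Scores

**Proposition 4.1.** *For every PCM and every context $\mathbf k$,*

$$\max\left(0,\frac{P(o,\mathbf x)+P(o,\mathbf x')-P(o_{\mathbf x'})}{P(o,\mathbf x)}\right)
\le \mathrm{Nec}\le
\min\left(\frac{P(o'_{\mathbf x'})-P(o',\mathbf x')}{P(o,\mathbf x)},1\right), \tag{2}$$

$$\max\left(0,\frac{P(o',\mathbf x')+P(o',\mathbf x)-P(o'_{\mathbf x})}{P(o',\mathbf x')}\right)
\le \mathrm{Suf}\le
\min\left(\frac{P(o_{\mathbf x})-P(o,\mathbf x)}{P(o',\mathbf x')},1\right), \tag{3}$$

$$\max\big(0,\,P(o_{\mathbf x})-P(o_{\mathbf x'})\big)
\le \mathrm{NeSuf}\le
\min\big(P(o'_{\mathbf x'}),\,P(o_{\mathbf x})\big). \tag{4}$$

*If $\mathbf K$ contains no descendant of $\mathbf X$, then each term $P(d_{\mathbf z})$, with $d\in\{o,o'\}$ and $\mathbf z\in\{\mathbf x,\mathbf x'\}$, equals $\Pr(d\mid\mathrm{do}(\mathbf z),\mathbf k)$.*

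*Proof.* Let $E$ and $S$ be disjoint events. They cut disjoint parts out of any event $D$, so

$$P(D,E)\le P(D)-P(D,S). \tag{5}$$

Apply (5) to both $D$ and $\bar D$. The two left-hand sides are nonnegative and add up to $P(E)$, hence

$$\max\big(0,\,P(E)+P(\bar D,S)-P(\bar D)\big)\le P(D,E)\le\min\big(P(D)-P(D,S),\,P(E)\big). \tag{6}$$

Now substitute the following events. In the first two rows, $E$ and $S$ are disjoint because $\mathbf x\ne\mathbf x'$, and the last two columns follow from consistency.

| Score | $D$ | $E$ | $S$ | $P(D,S)$ | $P(\bar D,S)$ |
|---|---|---|---|---|---|
| Nec | $o'_{\mathbf x'}$ | $o,\mathbf x$ | $\mathbf x'$ | $P(o',\mathbf x')$ | $P(o,\mathbf x')$ |
| Suf | $o_{\mathbf x}$ | $o',\mathbf x'$ | $\mathbf x$ | $P(o,\mathbf x)$ | $P(o',\mathbf x)$ |
| NeSuf | $o'_{\mathbf x'}$ | $o_{\mathbf x}$ | $\emptyset$ | $0$ | $0$ |

After division by $P(E)$, the first two rows give (2) and (3). The third row gives (4). The final assertion is (1). ∎

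**Remark 4.2.** The bounds of [1, Proposition 4.1] are exactly (2)–(4) in do-notation. The printed statement there asks that $\mathbf K$ consist of non-descendants of $\mathbf I$, whereas its proof uses non-descendants of $\mathbf X$, as we do.

If $\mathbf X\subseteq\mathbf I$, the printed hypothesis implies ours. If $\Pr(d\mid\mathrm{do}(\mathbf z),\mathbf k)$ is read as conditioning on the context *before* the intervention, Proposition 4.1 gives the printed statement with no hypothesis on descendants at all. Under the standard reading and with $\mathbf X\not\subseteq\mathbf I$, the printed hypothesis has to be corrected, as the next example shows.

**Example 4.3.** Let $X$ and $Z$ be independent fair bits with no endogenous parents, and put $W=Z$ and $K=X\oplus Z$. Let $\mathbf I=\{W\}$ and $O=W$. Then $K$ is not a descendant of $\mathbf I$. Take $x=o=1$ and $x'=o'=k=0$.

Intervening on $X$ never changes $O$, so all three scores are $0$. However,

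$$\Pr(o\mid\mathrm{do}(x),k)=1,\qquad \Pr(o\mid\mathrm{do}(x'),k)=0,\qquad P(o,x)=P(o',x')=\tfrac12.$$

In do-notation, all three lower bounds would equal $1$.

### 4.2 Computing and Relating Explanation Scores

The next three statements are Propositions 4.2–4.4 of [1]. Let $H=o_{\mathbf x}\cap o'_{\mathbf x'}$ be the event that moving from $\mathbf x'$ to $\mathbf x$ turns a negative decision into a positive one. By consistency, $o_{\mathbf x}$ agrees with $o$ on the event $\mathbf x$, and $o'_{\mathbf x'}$ agrees with $o'$ on the event $\mathbf x'$. Therefore

$$\mathrm{Nec}=\frac{P(H\mid\mathbf x)}{P(o\mid\mathbf x)},\qquad
\mathrm{Suf}=\frac{P(H\mid\mathbf x')}{P(o'\mid\mathbf x')},\qquad
\mathrm{NeSuf}=P(H). \tag{7}$$

The algorithm is *monotone* relative to $\mathbf x,\mathbf x'$ if $o_{\mathbf x'}\subseteq o_{\mathbf x}$.

For disjoint sets $\mathbf X,\mathbf Y$, a set $\mathbf Z$ satisfies the *backdoor criterion* if it contains no descendant of $\mathbf X$ and blocks, in the sense of d-separation, every path from $\mathbf X$ to $\mathbf Y$ that begins with an arrow into $\mathbf X$. Here, as usual, the exogenous variables are independent and $G$ records any that are shared. The criterion implies *conditional ignorability*: $\mathbf Y_{\mathbf z}$ is independent of $\mathbf X$ given $\mathbf Z$, for every intervention $\mathbf X\leftarrow\mathbf z$ [3, Lemma 1 and Theorem 4]. This standard implication, which [1] also invokes, is our only imported result. It is used only in the next proposition.

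**Proposition 4.4.** *Suppose that the algorithm is monotone relative to $\mathbf x,\mathbf x'$. Let $\mathbf C\subseteq\mathbf V-(\mathbf K\cup\mathbf X)$ be such that $\mathbf C\cup\mathbf K$ satisfies the backdoor criterion relative to $\mathbf X$ and the remaining inputs $\mathbf I-\mathbf X$. Then*

$$\mathrm{Nec}=\frac{\sum_{\mathbf c}P(o'\mid\mathbf c,\mathbf x')P(\mathbf c\mid\mathbf x)-P(o'\mid\mathbf x)}{P(o\mid\mathbf x)},$$

$$\mathrm{Suf}=\frac{\sum_{\mathbf c}P(o\mid\mathbf c,\mathbf x)P(\mathbf c\mid\mathbf x')-P(o\mid\mathbf x')}{P(o'\mid\mathbf x')},$$

$$\mathrm{NeSuf}=\sum_{\mathbf c}\big(P(o\mid\mathbf c,\mathbf x)-P(o\mid\mathbf c,\mathbf x')\big)P(\mathbf c).$$

*Each formula holds whenever its terms of positive weight are defined.*

*Proof.* Let $T$ be the event $\mathbf x$, the event $\mathbf x'$, or the whole space. Monotonicity gives

$$P(H\mid T)=P(o'_{\mathbf x'}\mid T)-P(o'_{\mathbf x}\mid T)=P(o_{\mathbf x}\mid T)-P(o_{\mathbf x'}\mid T). \tag{8}$$

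Since $O_{\mathbf z}$ is a function of $(\mathbf I-\mathbf X)_{\mathbf z}$, ignorability and consistency give $P(d_{\mathbf z}\mid\mathbf c,T)=P(d_{\mathbf z}\mid\mathbf c,\mathbf z)=P(d\mid\mathbf c,\mathbf z)$. Thus

$$P(d_{\mathbf z}\mid T)=\sum_{\mathbf c}P(d\mid\mathbf c,\mathbf z)P(\mathbf c\mid T),$$

which is just $P(d\mid\mathbf z)$ when $T$ is the event $\mathbf z$. Insert this in (8), using the first difference for $T=\mathbf x$ and the second otherwise. Then (7) gives the three formulas. ∎

**Proposition 4.5.** *The scores satisfy*

$$\mathrm{NeSuf}\le P(o,\mathbf x)\,\mathrm{Nec}+P(o',\mathbf x')\,\mathrm{Suf}+1-P(\mathbf x)-P(\mathbf x'),$$

*with equality if $\mathbf X$ is binary.*

*Proof.* By (7), the first two terms on the right are $P(H,\mathbf x)$ and $P(H,\mathbf x')$. The rest of $H$ lies in the event $\mathbf X\notin\{\mathbf x,\mathbf x'\}$. That event has probability $1-P(\mathbf x)-P(\mathbf x')$ and is empty in the binary case. ∎

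**Proposition 4.6.** *If $O$ is not a descendant of $\mathbf X$, all three scores vanish in every context.*

*Proof.* Invariance gives $O_{\mathbf x}=O=O_{\mathbf x'}$. Hence $H$ is empty, and (7) applies. ∎

**Extension to other outcome domains.** The proofs use only that $o$ and $o'$ are complementary. They therefore cover multi-class and real-valued decisions, with $o$ standing for a set of favorable outcomes and $o'$ for the rest.

## 5 Related Work and Discussion

**The original proof.** The argument in [1] treats the necessity score. It starts from three total-probability expansions, one of them over all values of $\mathbf X$. It combines two of them into an identity for the joint law of $O_{\mathbf x}$ and $O_{\mathbf x'}$, and estimates that identity in three ways. The other two scores are left to analogy. Our proof replaces these steps with (5) and writes out all three scores. Its first two rows each involve only one potential outcome.

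**Binary attributes.** Pearl [2] defined the three probabilities of causation and obtained binary versions of the identification formulas and of Proposition 4.5. Tian and Pearl [4] found sharp bounds by linear programming, and Li and Pearl [5] later gave analytic proofs. Another route conditions on the observed treatment and bounds a $2\times2$ table from its margins; see Dawid, Musio and Murtas [6] and the tutorial [7, Proposition 8.3]. That route needs the margin $P(o_{\mathbf x'}\mid\mathbf x)$, which is recovered in a separate step. When $\mathbf X$ has more than two values, the probabilities in (2)–(4) no longer determine this margin in general. Our proof does not use it.

**Multi-valued attributes.** Bounds (2) and (3) are also instances of Li and Pearl [8, Theorem 7] and of Shu, Wang and Li [9, Theorem 5]. Those papers work with Fréchet inequalities and expansions over treatment values.

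The closest argument to ours is that of Shu and Li [10]. Their Proposition 8 obtains upper bounds by removing the observed part of a potential-outcome event, which is the idea behind (5). Their Lemma 2 computes the corresponding mass for the complementary outcomes. Their main lower-bound argument is separate: it applies Fréchet bounds at each treatment value and then uses a minimum cut. That work buys more than we claim, namely sharpness for conjunctions of many counterfactuals. For the theorem of [1], no separate lower-bound argument is needed.

**Fréchet bounds.** Inequality (6) is the classical two-event bound of Fréchet [11] for the measure $P$ restricted to $\bar S$, and the case $S=\emptyset$ is the usual proof of (4). We claim no novelty for the inequality. The simplification lies in the choice of $S$. For necessity and sufficiency, it sets aside the individuals who already have the imposed value and treats all the others as one group. The three pairs of bounds then become the same statement.

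**Assumptions and limitations.** Like its counterpart in [1], Proposition 4.1 asserts that the bounds are valid, not that they are optimal. In particular, observational data can tighten (4) [4, 9]. Evaluating the bounds still requires the interventional probabilities, which must come from experiments or from a causal diagram that identifies them. The recourse algorithm and the experiments of [1] are outside the scope of this paper.

## References

[1] S. Galhotra, R. Pradhan and B. Salimi. Explaining black-box algorithms using probabilistic contrastive counterfactuals. *SIGMOD*, 2021. arXiv:2103.11972.

[2] J. Pearl. Probabilities of causation: three counterfactual interpretations and their identification. *Synthese* 121:93–149, 1999.

[3] I. Shpitser, T. VanderWeele and J. M. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010. arXiv:1203.3515.

[4] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28:287–313, 2000.

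[5] A. Li and J. Pearl. Unit selection based on counterfactual logic. *IJCAI*, 1793–1799, 2019.

[6] A. P. Dawid, M. Musio and R. Murtas. The probability of causation. *Law, Probability and Risk* 16(4):163–179, 2017.

[7] *Bounding causal effects under minimal assumptions: a tutorial.* arXiv:2612.23766, 2026.

[8] A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. *AAAI* 38:20465–20472, 2024. Theorem numbering follows arXiv:2208.09568.

[9] X. Shu, S. Wang and A. Li. Identification of probabilities of causation: from recursive to closed-form bounds. arXiv:2505.15274.

[10] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

[11] M. Fréchet. Généralisation du théorème des probabilités totales. *Fundamenta Mathematicae* 25:379–387, 1935.
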